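# One Step versus $k$ Steps: Adaptive Data Analysis on Arbitrary Gaussian Query Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When queries to a data set are chosen after seeing earlier answers, noise is added to the answers to limit overfitting. For jointly Gaussian queries from a sufficiently rich class, Wang, Lei and Fienberg (2016) proved that independent Gaussian noise is minimax optimal among noise-adding protocols. They also showed that an adversary who adapts once is as harmful as one who adapts at each of $k$ steps. We determine how far these conclusions extend without richness. The first holds for every query class, with a universal constant. The second fails: over classes of dimension at most $d$, the largest ratio of the $k$-step to the one-step minimax risk is of order
$$1+\min\Big\{\frac{\sqrt k}{\log k},\ \Big(\frac{d^2}{k}\Big)^{1/4}\Big\},$$
with matching bounds for all $k$ and $d$. In particular, full adaptivity can raise the risk from $\sigma^2\log k$ to $\sigma^2\sqrt k$, and its greatest cost in dimension $d$ is a factor of order $(d/\log d)^{1/3}$.

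## 1 Introduction

An analyst may fix all her exploratory queries in advance and use their answers to choose one final query. She may instead choose every query after seeing the previous answer. Both procedures overfit, and we ask how much worse the second can be.

Wang, Lei and Fienberg (2016), henceforth WLF, studied this question for jointly Gaussian queries of variance at most $\sigma^2$. They proved that the minimax squared error of noise addition is of order $\sigma^2\sqrt k$ for both procedures. Their lower bound needs a richness assumption, called (C): the class contains $k-1$ independent queries of variance $\sigma^2$ together with all $2^{k-1}$ normalized signed sums of them. This excludes every class of dimension below $k-1$, and every class whose risk is below the worst-case order. WLF draw attention to both omissions, and particularly to the range $d<k<d^2$.

We keep their framework and remove the assumption. Specifically,

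- we prove a minimax lower bound for every Gaussian class, which independent Gaussian noise matches up to a universal constant;
- we construct a class of dimension $O(k^{3/2})$ with one-step risk $O(\sigma^2\log k)$ and $k$-step risk $\Omega(\sigma^2\sqrt k)$;
- we find the largest ratio of the two risks for every $k$ and $d$, with no logarithmic gap.

**Related work.** The $\sqrt k$ upper bound for Gaussian queries is due to Russo and Zou (2016). For statistical queries, upper bounds go back to Dwork et al. (2015) and Bassily et al. (2016), and lower bounds to Hardt and Ullman (2014) and Steinke and Ullman (2015). Lyu and Talwar (2024) gave attacks with few rounds. Gribelyuk et al. (2026) obtained the optimal sample complexity up to logarithms, using a mechanism that goes beyond noise addition. These results concern the worst case over queries and do not compare degrees of adaptivity on a given class.

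In differential privacy, Bun, Steinke and Ullman (2019) separate offline, online and adaptive queries. Nikolov and Tang (2023) prove near instance-optimality of correlated Gaussian noise for unbiased mean estimation.

Adaptive and fixed designs have also been compared in budgeted learning (Guha and Munagala, 2008) and linear best-arm identification (Maiti, Xu and Jamieson, 2026). Binary trees are a familiar way to separate them (Jiang et al., 2018; Pacchiano, Lee and Brunskill, 2024), and our example starts from one. Our contribution there is to embed the tree in low dimension and to prove that no Gaussian class gives a larger gap. Borrowed proof techniques are credited where they appear.

## 2 The Minimax Framework for a Fixed Class

### 2.1 Notation, terminology, and assumptions

A query $t$ has empirical value $\phi_t$ and population value $\mu_t$. Jointly Gaussian queries whose fluctuations span at most $d$ dimensions can be written as
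$$\phi_t-\mu_t=\langle t,g\rangle,\qquad g\sim\mathcal N(0,I_d).$$
A *class* is therefore a compact set $\mathcal T\subset\mathbb R^d$ with $\sigma:=\max_{t\in\mathcal T}\|t\|>0$. For $K\subset\mathbb R^d$, put $\|x\|_K=\sup_{t\in K}|\langle t,x\rangle|$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. Throughout, $k\ge2$.

### 2.2 Problem Setup

We use the game of WLF. Step $i=1,\dots,k$ has three parts.

1. The *player* declares a noise distribution $\mathcal Z_i$. It may depend on earlier queries, answers and noises, and on private randomness.
2. The *adversary*, who knows $\mu$ and has seen all declarations and earlier answers, chooses $T_i\in\mathcal T$.
3. The answer $A_i=\phi_{T_i}+Z_i$ is released, with $Z_i$ freshly drawn from $\mathcal Z_i$.

The minimax risk is
$$F_k(\mathcal T)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \max_{i\le k}\mathbb E(A_i-\mu_{T_i})^2 .$$
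A *one-step adversary* chooses $T_1,\dots,T_{k-1}$ before the game. Restricting the supremum to these adversaries defines $F_k^1(\mathcal T)\le F_k(\mathcal T)$. By averaging, it makes no difference whether the initial list may be random. Our lower bounds allow the player to know $\mu$, and our upper bounds do not use it, so we set $\mu=0$.

The *$w$-game* is the game in which every $\mathcal Z_i$ is $\mathcal N(0,w^2)$. Let $M_i$ be the adversary's posterior mean of $g$ after $i$ steps of this game, and define
$$V_k(w)=\sup_{\text{adversary}}\mathbb E\|M_{k-1}\|_{\mathcal T}.$$
Define $V_k^1(w)$ in the same way for one-step adversaries. These are the largest expected selection biases available against Gaussian noise.

## 3 Results

We first reduce arbitrary noise to Gaussian noise. We then give the separating class and show that it is extremal. Complete proofs are in Appendix A.

### 3.1 Minimax Lower Bound Without Richness

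**Theorem 1 (Gaussian noise is optimal on every class).** *For every $\mathcal T$ and $k$,*
$$F_k(\mathcal T)\asymp\sigma^2+\inf_{w>0}\{w^2+V_k(w)^2\},\qquad F_k^1(\mathcal T)\asymp\sigma^2+\inf_{w>0}\{w^2+V_k^1(w)^2\}.$$
*Both upper bounds are achieved by i.i.d. Gaussian noise.*

*Proof sketch.* Noise of bounded variance has a characteristic function bounded away from zero near the origin. The adversary uses this to turn answers into coin flips whose bias is exactly linear in $\langle t,g\rangle$ on a bounded range. Rejection sampling turns the coins into exactly Gaussian answers. A small risk also forces the queries to stay within this range with high probability. The adversary can therefore run her best strategy for the $w$-game against any player. ∎

**Remark (The role of richness).** Under (C), a vector of estimated signs is itself a query, so WLF only need to bound how well noise can hide a sign. A general class offers no such final query. This is why we simulate the entire Gaussian transcript.

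### 3.2 1-Step versus $k$-Step Adaptivity: An Example

**Theorem 2 (Separation).** *If $d\ge100\sqrt k$, there is a class $\mathcal T\subset\mathbb R^d$ with at most $2^{\sqrt k+1}$ queries and $\frac12\le\sigma\le2$ such that*
$$F_k(\mathcal T)\ge\frac{\sqrt k}{450},\qquad F_k^1(\mathcal T)\le C\Big(\log k+\frac{k^{3/4}}{\sqrt d}\Big).$$

*Proof sketch.* Take a binary tree of depth about $\sqrt k$. There is a query for each internal node, and a normalized signed sum of these for each path. Map all queries to $\mathbb R^d$ by a Gaussian matrix.

An adaptive adversary estimates the sign at each node and descends in that direction. A fixed list of queries is informative about only polynomially many nodes. On the rest of the tree, its information is spread over all $d$ dimensions. ∎

### 3.3 The Largest Possible Gap

**Theorem 3 (Sharp adaptivity gap).** *For all $k\ge2$ and $d\ge1$,*
$$\sup_{\mathcal T\subset\mathbb R^d}\frac{F_k(\mathcal T)}{F_k^1(\mathcal T)}\ \asymp\ 1+\min\Big\{\frac{\sqrt k}{\log k},\ \Big(\frac{d^2}{k}\Big)^{1/4}\Big\}.$$
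*For $d\ge2$, the supremum of this ratio over $k$ is of order $(d/\log d)^{1/3}$. This order is attained at $k\asymp d^{2/3}(\log d)^{4/3}$.*

*Proof sketch.* Theorem 2 gives the lower bound. The first upper bound holds because a class with small one-step risk has a small net.

For the second, choose $2d$ queries that maximize the determinant of their second-moment matrix. In directions where this matrix is small, all queries are short, so even an adaptive adversary learns little. If $k>2d$, a one-step adversary measures the other directions by repeating the chosen queries. If $k\le2d$, she cannot ask them all. We then prove an entropy bound using $k$ queries, by repeatedly shifting the sampling distribution toward the queries that random sampling misses. ∎

**Remark (When one step suffices).** For growing $k$, the two risks have the same order on all $d$-dimensional classes if and only if $k=\Omega(d^2)$. Throughout $d\le k\le d^2$, the largest ratio is of order $\sqrt d/k^{1/4}$.

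## 4 Discussion

**Fixing the queries in advance.** On a rich class, fixing the first $k-1$ queries improves the risk only by a constant. In the example of Theorem 2 with $d\ge k^{3/2}$, it reduces the risk from the worst possible order, $\sigma^2\sqrt k$, to $O(\sigma^2\log k)$. An audit using only one-step attacks can therefore miss almost all the overfitting that a protocol permits. Theorem 3 says how much it can miss.

**Scope.** The results concern the protocols of WLF, which declare a noise distribution before each query. They do not cover estimators that split the sample or conceal correlations among their noises. We also leave open the sharp dependence on dimension for an intermediate number of rounds.

## 5 Conclusion

Without richness, Gaussian noise remains optimal on every class, but one step of adaptivity need not be least favorable. The largest loss from restricting the adversary to one step is attained by a randomly embedded binary tree.

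## Appendix A: Technical proofs

### A.1 Preliminaries

Let $N(K,\delta)$ be the largest size of a subset of $K$ with pairwise distances at least $\delta$. We use the inequalities of Sudakov and Dudley (see Vershynin, 2018):
$$c\,\delta\sqrt{\log N(K,\delta)}\le\mathbb E\|g\|_K\le\sup_{x\in K}\|x\|+C\int_0^\infty\!\sqrt{\log N(K,u)}\,du .$$
We also use the Gaussian Poincaré bound $\operatorname{Var}\|g\|_K\le\sup_{x\in K}\|x\|^2$. Finally, $n$ centered $r$-subgaussian variables have expected maximum modulus at most $r\sqrt{2\log 2n}$.

In the $w$-game, the posterior of $g$ after $i$ steps is $\mathcal N(M_i,\Sigma_i)$, where
$$\Sigma_i=\Big(I+w^{-2}\sum_{j\le i}T_jT_j^\top\Big)^{-1},\qquad M_i=w^{-2}\Sigma_i\sum_{j\le i}T_jA_j=\sum_{j\le i}\xi_jv_j. \tag{1}$$
The standardized innovations $\xi_j$ are i.i.d. $\mathcal N(0,1)$. The vector $v_j=\Sigma_{j-1}T_j/(w^2+T_j^\top\Sigma_{j-1}T_j)^{1/2}$ depends only on $T_1,\dots,T_j$, and $\sum_{j\le i}v_jv_j^\top=I-\Sigma_i$. For every bounded $K$, the process $\|M_i\|_K$ is a submartingale dominated by the conditional expectation of $\|g\|_K$.

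**Lemma 4.** *In the $w$-game, $M=M_{k-1}$ satisfies the following for every adversary.*

*(a) For a fixed orthogonal projection $Q$, $\ \mathbb E\|QM\|^2\le k\max_{t\in\mathcal T}\|Qt\|^2/w^2$.*

*(b) For $u>0$, $\ \mathbb P(\|M\|_{\mathcal T}\ge V_k(w)+\sigma u)\le e^{-u^2/2}$. For one-step adversaries, $V_k^1$ may replace $V_k$.*

*Proof.* (a) By (1), $M=w^{-2}\sum_{j<k}T_j(A_j-\langle T_j,M\rangle)$. This is the conditional expectation of $w^{-2}\sum_{j<k}T_jZ_j$ given the transcript. Apply Jensen's inequality and the orthogonality of martingale increments.

(b) We adapt Marton's transportation argument for concentration. Condition on the adversary's private randomness, so that $T_j=\tau_j(\xi_{1:j-1})$ for fixed maps $\tau_j$. Suppose the event has probability $p>0$.

Let $\Theta$ be the increasing triangular map sending the law of $\xi$ to its conditional law on the event. Thus $\Theta(\xi)_j$ depends only on $\xi_{1:j}$. Talagrand (1996) shows that monotone transport from $\mathcal N(0,1)$ has squared cost at most twice the relative entropy. The chain rule then gives $\mathbb E\|\Theta(\xi)-\xi\|^2\le2\log(1/p)$.

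Consider the strategy $T_j=\tau_j(\Theta(\xi)_{1:j-1})$. With its vectors $v_j$, the sum $\sum_j\Theta(\xi)_jv_j$ is the original strategy's posterior mean at a point of the event. Since $\sum_jv_jv_j^\top\preceq I$,
$$V_k(w)\ge\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_{\mathcal T}\ge V_k(w)+\sigma u-\sigma\sqrt{2\log(1/p)} .$$
Hence $p\le e^{-u^2/2}$. If the original queries are fixed, so are the new ones. ∎

For a general player, let $b_i$ and $w_i^2$ be the mean and variance of $\mathcal Z_i$.

**Lemma 5.** *Suppose a player has risk at most $f$ against all adversaries, or against all one-step adversaries.*

*(a) Against any adversary of that kind, $\sigma^2\le f$ and $\mathbb Ew_i^2\le f$. Every $\hat t\in\mathcal T$ that she computes from the first $k-1$ steps satisfies $\mathbb E\langle\hat t,g\rangle^2\le9f$.*

*(b) If $f=1$, then $\mathcal T$ has an $r$-net $K\subset\mathcal T$ with $r=C/\sqrt{\log k}$, $|K|\le\sqrt k$ and $\mathbb E\|g\|_K\le5$.*

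*Proof.* (a) We have $\mathbb EA_i^2=\mathbb E[(\langle T_i,g\rangle+b_i)^2+w_i^2]$, and $b_1$ is independent of $g$. This gives the first two claims. Now let $T_k$ be $\hat t$ or a fixed $t_0$ according to a fair coin. Whatever $b_k$ is, $\mathbb EA_k^2\ge\frac14\mathbb E\langle\hat t-t_0,g\rangle^2$. The triangle inequality in $L^2$ gives the third claim.

(b) Let $m=\lfloor\sqrt{k-1}\rfloor$, and take any $K\subset\mathcal T$ with $|K|\le m$. Ask each $t\in K$ exactly $m$ times and average the values $A_i-b_i$. The errors $\varepsilon_t$ are averages of martingale increments, so $\mathbb E\varepsilon_t^2\le1/m$ and $\mathbb E\max_t|\varepsilon_t|\le1$.

Let $\hat t$ have the largest absolute average. Then $\|g\|_K\le|\langle\hat t,g\rangle|+2\max_t|\varepsilon_t|$, so $\mathbb E\|g\|_K\le5$. For $m\ge2$, Sudakov's inequality rules out $m$ points at mutual distance at least $r$. A maximal $r$-separated set is then the required net. For $m=1$, use $\sigma\le1$. ∎

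### A.2 Proof of Theorem 1

In the $w$-game, Lemma 4(b) gives
$$\mathbb EA_i^2\le w^2+\sigma^2+\mathbb E\|M_{k-1}\|_{\mathcal T}^2\le C\big(w^2+\sigma^2+V_k(w)^2\big).$$
The one-step upper bound is identical. The lower bounds use the next lemma, proved in A.3.

**Lemma 6 (Simulation).** *There is a universal $C_0\ge1$ with the following property. Suppose some player has risk at most $1$ against all adversaries, and let $B\ge10$. If a strategy in the $C_0B$-game stops after $\tau\le k-1$ queries and names $\hat t\in\mathcal T$, then*
$$\mathbb P\Big(\max_{i\le\tau}|\langle T_i,g\rangle|\le B,\ \ |\langle\hat t,g\rangle|\ge10\Big)\le0.13. \tag{2}$$
*If the risk bound holds only against one-step adversaries, then (2) holds for fixed lists of queries.*

By Lemma 5(a), $F_k\ge F_k^1\ge\sigma^2>0$. Rescale $\mathcal T$ so that $F_k=1/2$. It suffices to prove
$$V_k(2C_0b)\le2b \tag{3}$$
for a large universal $b\ge20$.

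Suppose instead that $V:=V_k(2C_0b)>2b$. Choose a strategy for which $Y=\|M_{k-1}\|_{\mathcal T}$ has mean at least $V-1$. Lemma 4(b) gives $\mathbb E(Y-V)_+\le2$. Therefore $\mathbb E(V-Y)_+\le3$ and $\mathbb P(Y<b)\le3/b$.

Stop at the first $\tau$ with $\|M_\tau\|_{\mathcal T}\ge b$, or at $k-1$ if there is none. Let $\hat t$ attain $\|M_\tau\|_{\mathcal T}$. Since $\mathbb E\langle\hat t,g-M_\tau\rangle^2\le1$, we have $|\langle\hat t,g\rangle|\ge10$ with probability at least $1-C/b$.

Take $K$ from Lemma 5(b), and write $T_i=T_i'+e_i$ with $T_i'\in K$ and $\|e_i\|\le r$. Each $\langle e_i,g-M_{i-1}\rangle$ is conditionally a centered normal of variance at most $r^2$. Also $\mathbb E\|g\|_K^2\le26$. Doob's inequality gives
$$\mathbb E\max_{i<k}|\langle T_i,g-M_{i-1}\rangle|\le r\sqrt{2\log2k}+\mathbb E\|g\|_K+\mathbb E\max_{i<k}\|M_i\|_K\le C .$$
For $i\le\tau$, we have $|\langle T_i,M_{i-1}\rangle|<b$. Thus the event in (2), with $B=2b$, has probability at least $1-C/b$. This is a contradiction for large $b$.

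In the one-step case, rescale so that $F_k^1=1/2$ and take $\tau=k-1$. A fixed list satisfies $\mathbb E\max_i|\langle T_i,g\rangle|\le5+r\sqrt{2\log2k}\le C$ directly. The same argument proves (3) for $V_k^1$. ∎

### A.3 Proof of Lemma 6

We construct a Bernoulli factory, in the spirit of Keane and O'Brien (1994). Division by a characteristic function is the usual deconvolution device. The Poisson acceptance test follows Beskos et al. (2006).

Call a real step *usable* if $w_i^2\le100$. By Lemma 5(a) and two applications of Markov's inequality, at least $(k-1)/2$ of the first $k-1$ steps are usable, except with probability $0.02$. For the analysis, continue the game indefinitely after step $k-1$ with zero noise. Condition on $g$. For the query $t$ being simulated, write $\theta=\langle t,g\rangle$.

**From answers to coins.** Fix a smooth, odd, $2\pi$-periodic function $\psi(u)=\sum_{n\ge1}a_n\sin nu$ that equals $\alpha u$ on $[-1,1]$. Scale it so that $\alpha>0$ and $\sum_n|a_n|=1/4$. Smoothness gives $\sum_nn^2|a_n|<\infty$.

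To make a coin, draw $n$ with probability $4|a_n|$ and put $\lambda=1/(nB)$. Ask $t$ at $n^2$ usable steps. At each, form the factor
$$e^{\mathrm i\lambda A_i}\big/\widehat{\mathcal Z}_i(\lambda),$$
where $\widehat{\mathcal Z}_i$ is the characteristic function of $\mathcal Z_i$. This factor has conditional mean $e^{\mathrm i\lambda\theta}$ given the entire past. Moreover,
$$|\widehat{\mathcal Z}_i(\lambda)|\ge1-\lambda^2w_i^2/2\ge1-1/(2n^2).$$
The product $P$ of the factors therefore has mean $e^{\mathrm in\theta/B}$ and modulus at most $2$.

Set $W=\operatorname{sign}(a_n)\operatorname{Im}(P)/4\in[-\frac12,\frac12]$, and draw a sign with conditional mean $W$. Repeating the procedure gives independent signs of mean $x=\psi(\theta/B)$.

**From coins to a Gaussian.** Fix $\epsilon\in(0,1]$. In one trial, draw $z$ with density proportional to $e^{-z^2/2+\epsilon|z|}$, and then draw $L\sim\operatorname{Poisson}(2\epsilon|z|)$. Accept if $L$ fresh coins all equal $\operatorname{sign}(z)$. Given $z$, the acceptance probability is $e^{-\epsilon|z|+\epsilon xz}$. The first accepted $z$ is therefore exactly $\mathcal N(\epsilon x,1)$.

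With $C_0=1/(\epsilon\alpha)$, the output $C_0Bz$ has law $\mathcal N(\theta,C_0^2B^2)$ whenever $|\theta|\le B$.

A trial with $L=0$ always accepts. We may therefore draw in advance all trials up to the first such trial, and the integers $n$ for all their coins. By Wald's identity, the expected number of coins is $\mathbb EL/\mathbb P(L=0)\le C\epsilon$. For $k-1$ simulated queries, the total demand $\Delta=\sum n^2$ has mean at most $C\epsilon(k-1)$.

**Scheduling.** A fully adaptive adversary repeats each query until she has the required usable answers.

A one-step adversary draws all the trials and integers $n$ before the game. If $\Delta>0$, she assigns each real step independently to a coin, with probability $n^2/\Delta$, and asks that coin's query. She reads only the first $\Pi\sim\operatorname{Poisson}(2\Delta)$ usable steps.

Each declaration precedes its query. Hence the assignments of the usable steps are i.i.d. and independent of $g$, and we may regard them as a sequence drawn in advance. The coins receive independent $\operatorname{Poisson}(2n^2)$ numbers of answers. By Chebyshev's inequality, a coin receives at least $n^2$ with a known probability $p_n\ge1/2$. In that case she uses the first $n^2$ and replaces $W$ by $W/p_n$. Otherwise she replaces $W$ by $0$.

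The coins are still independent with the same means. To see this, expand the imaginary parts in the product of the modified $W$'s over any set of coins. Each term is a product of factors from distinct steps, whose conditional means are constants given $g$ and the assignments. Together with the independence of the Poisson counts, this shows that the expectation factorizes.

**Conclusion.** Choose the universal $\epsilon$ so that $\Delta$, or $\Pi$ in the one-step case, exceeds $(k-1)/2$ with probability at most $0.02$. The simulation then ends within $k-1$ real steps with probability at least $0.96$.

Given $g$, the simulated and true transcripts have the same law on the event that all queries satisfy $|\theta|\le B$. If $p$ is the probability in (2), the real adversary thus finds $\hat t$ with $|\langle\hat t,g\rangle|\ge10$ with probability at least $p-0.04$. Lemma 5(a) bounds this by $0.09$. ∎

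### A.4 Proof of Theorem 2

Let $D=\lfloor\sqrt{k-1}\rfloor\ge\sqrt k/2$. Take an orthonormal basis $(e_a)$ indexed by sign strings of length less than $D$. For $\ell\in\{\pm1\}^D$, put
$$p_\ell=D^{-1/2}\sum_{j=1}^D\ell_j\,e_{\ell_{1:j-1}} .$$
Let $\mathcal T_0$ consist of all $e_a$ and $p_\ell$, so that $|\mathcal T_0|<2^{D+1}$. Set $\mathcal T=G\mathcal T_0$, where $G$ has $d$ rows and i.i.d. $\mathcal N(0,1/d)$ entries. Fix $w^2=k^{3/4}/\sqrt d\le\sqrt k$. We require two properties of $G$.

**Property I.** *On the coordinates of each root-to-leaf path, all singular values of $G$ lie in $[\frac12,2]$.*

The singular values of such a $d\times D$ matrix lie within $\sqrt{D/d}+u$ of $1$, except with probability $2e^{-du^2/2}$ (Vershynin, 2018). Taking $u=1/4$, Property I fails with probability at most $2^{D+1}e^{-d/32}<1/2$.

For $x_1,\dots,x_{k-1}\in\mathcal T_0$, let
$$S=I-\Big(I+w^{-2}\sum_iGx_ix_i^\top G^\top\Big)^{-1}.$$
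Write $y_U$ for the restriction of $y$ to a set $U$ of coordinates.

**Property II.** *For every such list there is a set $U$ of at most $2kD$ nodes such that*
$$d\,\|S^{1/2}Gy_{U^c}\|^2\le2\operatorname{tr}S+16D\qquad\text{for all }y\in\mathcal T_0. \tag{4}$$

Fix the list and a further sequence $y_1,\dots,y_k\in\mathcal T_0$. Let $U_j$ be the union of the supports of the $x_i$ and of $y_1,\dots,y_j$. Put $z_j=(y_j)_{U_{j-1}^c}$. These vectors have norm at most $1$, and their supports are disjoint from each other and from $U_0$. Hence the $Gz_j$ are independent of each other and of $S$.

Since $0\preceq S\preceq I$, a standard normal vector $\zeta$ satisfies $\mathbb Ee^{\|S^{1/2}\zeta\|^2/4}\le e^{\operatorname{tr}S/2}$. So the probability that $d\|S^{1/2}Gz_j\|^2>2\operatorname{tr}S+16D$ for all $j$ is at most $e^{-4Dk}$. There are at most $2^{4Dk}$ choices of the two sequences. With probability above $1/2$, none has this behavior.

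On that event, start from $U_0$ and repeatedly add the support of a vector violating (4). The process stops in fewer than $k$ additions, which proves Property II. Fix a matrix $G$ with both properties.

**The one-step risk.** For a fixed list, $M_{k-1}\sim\mathcal N(0,S)$ and $\operatorname{tr}S\le4k/w^2$. Split each query as $Gy_U+Gy_{U^c}$.

The vector $(p_\ell)_U$ is determined by the deepest node of $U$ on the path and the sign taken there. Thus $Gy_U$ takes at most $3|U|+1$ values, each of norm at most $2$. For the other part, use (4), $D\le k/w^2$ and $|\mathcal T_0|<2^{D+1}$. The maximal inequality gives
$$V_k^1(w)\le C\sqrt{\log k}+C\sqrt{\frac{Dk}{dw^2}}\le C\big(\sqrt{\log k}+w\big).$$
Theorem 1 now gives the bound on $F_k^1$.

**The $k$-step risk.** Let a player have risk at most $f$. At level $j$, the adversary asks $Ge_{\ell_{1:j-1}}$ exactly $D$ times. Write $\theta_j$ for its inner product with $g$. The average of the $A_i-b_i$ is $\theta_j+\varepsilon_j$, with $\mathbb E\varepsilon_j^2\le f/D$. She lets $\ell_j$ be the sign of this average, so $\ell_j\theta_j\ge|\theta_j|-2|\varepsilon_j|$.

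Before level $j$, both parties have observed $g$ only through $\theta_1,\dots,\theta_{j-1}$. Its component orthogonal to the earlier queries is conditionally standard normal. By Property I, $\theta_j$ is conditionally normal with standard deviation at least $1/2$, so $\mathbb E|\theta_j|\ge1/3$. Lemma 5(a) yields
$$3\sqrt f\ge\mathbb E\langle Gp_\ell,g\rangle\ge\sqrt D/3-2\sqrt f .$$
Hence $f\ge D/225\ge\sqrt k/450$. ∎

### A.5 Proof of Theorem 3

If $d\ge100\sqrt k$, Theorem 2 gives the lower bound. Otherwise the claimed order is constant, and $F_k\ge F_k^1$ suffices. The final assertion follows by balancing the two terms of the minimum.

For the upper bound, rescale so that $F_k^1=1/2$, and then divide $\mathcal T$ by the constant $2C_0b$ from (3). Now $F_k^1$ is a universal constant, Lemma 5(b) applies, and
$$\sigma\le1,\qquad V_k^1(1)\le1. \tag{5}$$
It remains to bound $F_k$, which we do through Theorem 1. Write $M=M_{k-1}$ for an arbitrary adversary in the $w$-game.

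**The bound $\sqrt k/\log k$.** Take $K$ and $r$ from Lemma 5(b), and set $w^2=r^2\sqrt k$. The component of $M$ in the span of $K$ has second moment at most $\sqrt k$. By Lemma 4(a), so does the orthogonal component. Therefore
$$\mathbb E\|M\|_{\mathcal T}\le\mathbb E\|M\|_K+r\,\mathbb E\|M\|\le5+\sqrt2\,w,$$
and $F_k\le C\sqrt k/\log k$. This also settles the theorem for bounded $k$, so assume from now on that $k$ is large.

**The bound $1+(d^2/k)^{1/4}$.** We may assume that $\mathcal T$ spans $\mathbb R^d$. Choose $t_1,\dots,t_{2d}\in\mathcal T$ to maximize the determinant of $H=\sum_it_it_i^\top$.

We use the exchange argument from optimal design (Fedorov, 1972). Some $i$ has $t_i^\top H^{-1}t_i\le1/2$. Replacing $t_i$ by $t$ multiplies the determinant by at least $(1-t_i^\top H^{-1}t_i)(1+t^\top H^{-1}t)$. By maximality,
$$t^\top H^{-1}t\le1\qquad\text{for all }t\in\mathcal T. \tag{6}$$

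Set $w^2=(d^2/k)^{1/4}$ and $s=w/k^{1/4}$, so that
$$s^2\sqrt k=w^2=\frac d{ks^2}.$$
We show that $\mathbb E\|M\|_{\mathcal T}\le C(1+w)$. Let $Q_0$ be the spectral projection of $H$ onto $[0,s^2]$. By (6), $\|Q_0t\|\le s$ on $\mathcal T$. Lemma 4(a) gives
$$\mathbb E\|Q_0M\|_{\mathcal T}\le s^2\sqrt k/w=w. \tag{7}$$

*Case $k>2d$.* In the $1$-game, ask each $t_i$ exactly $n=\lfloor(k-1)/(2d)\rfloor\ge k/(4d)$ times. The posterior mean has covariance
$$nH(I+nH)^{-1}\succeq\frac{I-Q_0}{1+4w^2}.$$
The expected seminorm of a centered Gaussian vector increases with its covariance. Thus (5) implies
$$\mathbb E\|(I-Q_0)M\|_{\mathcal T}\le\mathbb E\|(I-Q_0)g\|_{\mathcal T}\le\sqrt{1+4w^2}.$$
Together with (7), this finishes the case.

*Case $k\le2d$.* For a finitely supported probability measure $\nu$ on $\mathcal T$, put $\Gamma_\nu=\int uu^\top d\nu(u)$. The next lemma is proved in A.6.

**Lemma 7 (Entropy bound from $k$ queries).** *Assume (5), with $k$ larger than a universal constant. Suppose $\Gamma_\nu\succeq\gamma Q$, where $Q$ is an orthogonal projection and $0<k\gamma\le1$. Then*
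$$\log N(Q\mathcal T,\delta)\le\frac C{k\gamma\delta^2}$$
*whenever the right side is at most $ck$.*

If $s\ge1$, then $w^2\ge\sqrt k$ and the first bound already suffices. Otherwise put $s_j=2^js$, and let $j_*$ be the first index with $s_{j_*}\ge1$. For $1\le j<j_*$, let $Q_j$ be the spectral projection of $H$ onto $(s_{j-1}^2,s_j^2]$. Let $Q_{j_*}$ be the projection onto $(s_{j_*-1}^2,\infty)$.

By (5) and (6), $\|Q_jt\|\le s_j\le2$ on $\mathcal T$. The uniform measure on $t_1,\dots,t_{2d}$ satisfies $\Gamma_\nu\succeq\gamma_jQ_j$, where
$$\gamma_j=\frac{s_j^2}{8d},\qquad k\gamma_j=\frac{4^j}{8w^2}\le1.$$
Lemma 7 gives
$$\log N(Q_j\mathcal T,\delta)\le\frac{Cw^2}{4^j\delta^2}\qquad\text{for }\delta\ge\delta_j:=4^{-j}s .$$
Its proviso holds because $s^2\ge k^{-1/4}/\sqrt2$, so the right side is at most $C4^j\sqrt k\le4C\sqrt k/s^2=O(k^{3/4})$.

Let $K_j$ be a maximal $\delta_j$-separated subset of $Q_j\mathcal T$. Dudley's inequality and Lemma 4(a) give
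$$\mathbb E\|Q_jM\|_{\mathcal T}\le\mathbb E\|g\|_{K_j}+\delta_j\,\mathbb E\|Q_jM\|\le s_j+Cj2^{-j}w+2^{-j}w .$$
Summing over $1\le j\le j_*$ and adding (7) proves $\mathbb E\|M\|_{\mathcal T}\le C(1+w)$. ∎

### A.6 Proof of Lemma 7

For a list $J$ of at most $k-1$ queries, write
$$\Sigma_J=\Big(I+\sum_{t\in J}tt^\top\Big)^{-1},\qquad S_J=I-\Sigma_J.$$
By (5), $\mathbb E\|S_J^{1/2}g\|_{\mathcal T}\le1$. We first record three facts.

**Fact 1.** *For $h>0$, every finite $\mathcal P\subset\mathcal T$ has a subset of size at least $e^{-h}|\mathcal P|$ whose differences $x$ satisfy $\|S_J^{1/2}x\|\le C/\sqrt h$.*

This follows from Sudakov's inequality for $S_J^{1/2}\mathcal T$ and the pigeonhole principle.

**Fact 2.** *If $J'$ extends $J$ and $0\preceq\Gamma\preceq a\Sigma_J^{-1}$, then $\|\Gamma^{1/2}(\Sigma_J-\Sigma_{J'})x\|\le\sqrt a\,\|S_{J'}^{1/2}x\|$.*

Indeed, $R=\Sigma_J-\Sigma_{J'}$ satisfies $0\preceq R\preceq\Sigma_J$, so $R\Sigma_J^{-1}R\preceq R\preceq S_{J'}$.

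**Fact 3.** *For every $\nu$ and $m$, some list $L$ of $m$ queries satisfies $m\Gamma_\nu\preceq3\Sigma_L^{-1}$.*

We use the barrier method of Batson, Spielman and Srivastava (2012). After $i$ choices, maintain
$$R=I+\sum tt^\top-\tfrac i3\Gamma_\nu\succ0,\qquad\operatorname{tr}(\Gamma_\nu R^{-1})\le1.$$
This holds initially because $\sigma\le1$. Let $\lambda_j$ be the eigenvalues of $\Gamma_\nu R^{-1}$, and put $R'=R-\Gamma_\nu/3\succ0$. The eigenvalues of $\Gamma_\nu R'^{-1}$ are $\lambda_j'=\lambda_j/(1-\lambda_j/3)\le3\lambda_j/2$. The trace has increased by $\frac13\sum\lambda_j\lambda_j'\le\frac13\sum\lambda_j'^2$.

Adding $tt^\top$ to $R'$ decreases the trace by
$$\frac{t^\top R'^{-1}\Gamma_\nu R'^{-1}t}{1+t^\top R'^{-1}t}.$$
Under $\nu$, the numerator has mean $\sum\lambda_j'^2$ and the denominator has mean at most $5/2$. Some $t$ therefore restores the invariant, which proves Fact 3.

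**Configurations.** Let $c_1$ be a small universal constant and $\Lambda$ a large one. A *configuration* consists of a list $J$, a finitely supported probability measure $\nu$ on $\mathcal T$, a finite set $\mathcal P\subset\mathcal T$, a power of two $m$, and numbers $h,\eta>0$, such that

1. $|J|+4m\le k-1$ and $m\Gamma_\nu\preceq50\,\Sigma_J^{-1}$;
2. $|\mathcal P|\ge e^h$, and $\sqrt m\,\|\Gamma_\nu^{1/2}\Sigma_J(t-t')\|\ge\eta$ for distinct $t,t'\in\mathcal P$;
3. $h\le c_1m$ and $\eta^2h\ge\Lambda$.

Conditions 1 and 2 imply $\eta^2\le200$. In particular, $h\ge\Lambda/200$ and $m$ are large.

We will turn any configuration into another with parameters $(m/2,\,h/4,\,2\eta)$. Since $\eta$ is bounded, it follows that **no configuration exists**.

**Step 1: find a step with small gain.** In the $1$-game, ask $J$, then the list $L$ from Fact 3, then $u_1,\dots,u_m$ drawn independently from $\nu$. None of these queries depends on the answers. Within this step, let $M_i$ denote the posterior mean after $J,L,u_1,\dots,u_i$. Put $\beta=h/16$ and
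$$\Phi_i=\mathbb E\log\Big(\frac1{|\mathcal P|}\sum_{t\in\mathcal P}e^{\beta\langle t,M_i\rangle}\Big).$$
Jensen's inequality gives $\Phi_0\ge0$, and (5) gives $\Phi_m\le\beta$. Fix $i<m$ with $\Phi_{i+1}-\Phi_i\le\beta/m$.

Let $J'=(J,L,u_1,\dots,u_i)$. Let $\pi$ be the probability measure on $\mathcal P$ proportional to $e^{\beta\langle t,M_i\rangle}$, and put
$$q(u)=\operatorname{Var}_{t\sim\pi}\langle u,\Sigma_{J'}t\rangle.$$
Condition on $J'$, $M_i$ and $u_{i+1}=u$. By (1), the exponent changes by $\xi a(t)$, where $\xi\sim\mathcal N(0,1)$ and $a(t)=\beta\langle u,\Sigma_{J'}t\rangle/(1+u^\top\Sigma_{J'}u)^{1/2}$. Pairing $\xi$ with $-\xi$, the expected gain is
$$\tfrac12\mathbb E_\xi\log\mathbb E_{t,t'\sim\pi}\cosh\big(\xi(a(t)-a(t'))\big)\ge\tfrac12\mathbb E_\xi\log\big(1+\xi^2\operatorname{Var}_\pi a\big)\ge c\min\{1,\beta^2q(u)\}.$$
The event $\|M_i\|_{\mathcal T}\le2$ has probability at least $1/2$. We can therefore fix an outcome $(J',M_i)$ with
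$$\|M_i\|_{\mathcal T}\le2,\qquad\int\min\{1,\beta^2q\}\,d\nu\le C\beta/m. \tag{8}$$
For this outcome, $\pi(t)\le e^{4\beta}/|\mathcal P|\le e^{-3h/4}$ for every $t\in\mathcal P$.

**Step 2: locate the separation on a small set of queries.** Let $U=\{u:\beta^2q(u)>1\}$. By (8), for small enough $c_1$,
$$\nu(U)\le\frac1{32},\qquad m\int_{U^c}q\,d\nu\le\frac Ch.$$
For a set $W$ of queries, define the seminorm $|x|_W^2=m\int_W\langle u,\Sigma_{J'}x\rangle^2d\nu(u)$. The second inequality says that $\mathbb E_\pi|t-\mathbb E_\pi t|_{U^c}^2\le C/h$.

Hence a set of $\pi$-mass at least $1/2$ has $|\cdot|_{U^c}$-diameter at most $C/\sqrt h$. It contains at least $e^{3h/4}/2$ points. Apply Fact 1 to it, with $J'$ and $h/4$. We obtain $\mathcal P'$ of size at least $e^{h/2}/2\ge e^{h/4}$ whose differences also satisfy $\|S_{J'}^{1/2}x\|\le C/\sqrt h$.

By condition 2 and Fact 2, every nonzero difference $x$ in $\mathcal P'$ satisfies
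$$|x|_U\ge\sqrt m\,\|\Gamma_\nu^{1/2}\Sigma_Jx\|-\sqrt{50}\,\|S_{J'}^{1/2}x\|-|x|_{U^c}\ge\eta-\frac C{\sqrt h}\ge\frac\eta2, \tag{9}$$
provided $\Lambda$ is large enough.

**Step 3: reweight.** Define the probability measure
$$\nu'=32\cdot\mathbf 1_U\,\nu+(1-32\nu(U))\,\nu\le33\,\nu.$$
Since $J'$ contains $L$,
$$\tfrac m2\Gamma_{\nu'}\preceq\tfrac{99}2\Sigma_{J'}^{-1},\qquad|J'|+4\cdot\tfrac m2\le|J|+4m.$$
By (9), nonzero differences in $\mathcal P'$ satisfy
$$\tfrac m2\|\Gamma_{\nu'}^{1/2}\Sigma_{J'}x\|^2\ge16|x|_U^2\ge4\eta^2.$$
Condition 3 is preserved as well. Thus $(J',\nu',\mathcal P',m/2,h/4,2\eta)$ is a configuration, as claimed.

**Deduction of the lemma.** Let $m$ be the largest power of two not exceeding $(k-1)/5$. Let $J$ be the list from Fact 3 for the given $\nu$. Put $h=C_1/(k\gamma\delta^2)$, with $C_1$ a large universal constant, and suppose $h\le c_1m$.

If $N(Q\mathcal T,\delta)\ge e^{2h}$, Fact 1 gives $\mathcal P\subset\mathcal T$ with $|\mathcal P|\ge e^h$ whose nonzero differences satisfy
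$$\|Qx\|\ge\delta,\qquad\|S_Jx\|\le\|S_J^{1/2}x\|\le C/\sqrt h\le\delta/2.$$
The last inequality uses $k\gamma\le1$. Consequently,
$$\sqrt m\,\|\Gamma_\nu^{1/2}\Sigma_Jx\|\ge\sqrt{m\gamma}\,\|Q(x-S_Jx)\|\ge\sqrt{m\gamma}\,\delta/2=:\eta .$$
Since $\eta^2h=C_1m/(4k)\ge\Lambda$, this is a configuration, which is impossible. Therefore $\log N(Q\mathcal T,\delta)\le2h$. ∎
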